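# Core Connection Games on Arbitrary Graphs and Core Detouring through Fractional Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Core detouring bounds the cost of connecting clients to a random sample of themselves by means of a cheap core that links them. It rests on a core connection game, which Eisenbrand, Grandoni, Rothvoß and Schäfer analyzed for cycles and trees. We ask what the game costs when the core is an arbitrary graph with fractional capacities, and show that the cycle is the worst case. If every cut between clients has capacity at least two, then for every size of a uniform sample the expected cost per unit of core weight is at most that of a cycle. Thus a Held–Karp solution can replace a tour with no loss.

The proof also allows clients to be only fractionally attached to the core, so core detouring can be carried out against linear programs. For the standard rooted cut relaxations, we bound the integrality gap by $2+\sqrt2$ for single-sink rent-or-buy, where the best bound known to us was 4, and by 4.33 for connected facility location. We obtain similar bounds when the open facilities must be joined by a tour or a highly connected multigraph.

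## 1 Introduction

Many network design problems ask for an expensive central network together with cheap individual connections to it. In the *connected facility location problem* (CFL), the input is a connected graph $G=(V,E)$ with costs $c\ge0$, facilities $\mathcal F\subseteq V$ with opening costs $f(i)\geq 0$, unit-demand clients $\mathcal D$ located at vertices, and a parameter $M\ge1$. A solution opens a set $F\subseteq\mathcal F$ and joins it by a tree $T$. It pays

$$\sum_{i\in F}f(i)+M\,c(T)+\sum_{j\in\mathcal D}\ell(j,F),$$

where $\ell$ is the shortest path distance. We work with the rooted problem, in which a given facility $r$ must be open and $f(r)=0$. The unrooted problem is handled by trying every root.

We say that facilities are *free* if $\mathcal F=V$ and $f=0$. CFL with free facilities is the *single-sink rent-or-buy problem* (SROB). In *tour-CFL* the tree is replaced by a tour. In *$\lambda$-CFL*, for a fixed $\lambda\ge2$, it is replaced by a multiset of edges containing $\lambda$ edge-disjoint paths from each open facility to $r$.

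Eisenbrand, Grandoni, Rothvoß and Schäfer [5] analyze random sampling algorithms for such problems through a *core connection game*. Clients are attached to a core, each is marked with probability about $p$, and each travels to its closest marked client. Apart from the attachment edges, the expected cost is at most $1/(2p)$ times the weight of the core if the core is a cycle. For a tree, and many clients, they obtain $0.807/p$. In their applications the core is taken from an optimal integral solution.

What happens on any other core? A fractional tour is a natural test case. Rounding it to a tour and then playing the game loses the integrality gap of the subtour relaxation, which is at least $4/3$. Is this loss real?

**Our Results.** It is not. Suppose that the core has edge capacities, that every cut between clients has capacity at least $\lambda$, and that $W$ is its total weight counted with capacities. We show that the core contributes at most

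$$\frac{W}{\lambda p}$$

to the expected cost. More precisely, for every number of clients and every size of a uniform sample, the worst core is a cycle with capacities $\lambda/2$ (Theorem 1).

The proof does not construct a routing. It assigns to each sampled client the margin by which it is closer to a point than all other sampled clients. These margins change along an edge only if the two closest sampled clients pull in different directions. Given the third closest, the first two form a uniformly random pair, so this happens at most about half of the time.

As a by-product we obtain sharp lower bounds on the Held–Karp value $\mathrm{HK}$ of any $n$-point metric. For $2\le a\le n$, the distances from every point to its $a-1$ nearest neighbors sum to at most $\lfloor a^2/4\rfloor\,\mathrm{HK}$ (Theorem 2).

We then extend core detouring to fractional solutions (Theorem 3), which gives the bounds in Table 1. They hold against the value of the rooted cut relaxation, and hence bound its integrality gap.

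| Problem | This paper | Previous |
|---|---|---|
| SROB | 3.42 | 4, Williamson and van Zuylen [19] |
| CFL | 4.33* | 6.55, Jung, Hasan and Chwa [12] |
| tour-CFL, free facilities | 3 | 5.83, Ravi and Salman [17] |
| tour-CFL | 4.04* | – |
| $\lambda$-CFL, free facilities | $2.62+3/\lambda$ | – |
| $\lambda$-CFL | $3.79+3/\lambda$* | – |

*Table 1: Ratios against the LP value. A star marks a ratio that holds in expectation. The last column gives the best ratio known to us for an algorithm analyzed through such a relaxation.*

**Previous and Related Work.** The relaxation of CFL is that of Gupta et al. [9] and Swamy and Kumar [18]. Gupta, Kumar and Roughgarden [10] introduced random sampling for SROB. They charge the connection cost to a spanning tree of the sample, which gives the ratio 4 against the LP [19]. Theorem 3 halves the contribution of the core to this charge.

Against the *integral* optimum, smaller ratios are known: 2.92 for SROB [5] and 3.19 for CFL [8], and both decrease with better Steiner tree algorithms. We do not improve those ratios. For tour-CFL, the ratio in [5] is 4.12 against the integral optimum.

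Grandoni and Rothvoß [7] apply core detouring to problems with no obvious core, and Blauth et al. [1] analyze sampling along a tour for the a priori TSP. Both use integral cores. Earlier tools bound the game on a general core by $3W/(2\lambda p)$, by first rounding the core to a tour [6, 20]. The result of [14] improves this constant very slightly.

With a single marked client, the game measures mean distance. Djelloul and Kouider [4] study this quantity in weighted multigraphs of given connectivity. For 2-edge-connected graphs, the sharp bound in this case follows from a theorem of Cai on forwarding indices (see [21, Theorem 3.8]). Counting pairs on opposite sides of an edge is familiar from the Szeged index [11], and bounding tours by packings of cuts is classical [13]. Our algorithm is the one of [5], and our derandomization follows [19].

**Organization of Paper.** Section 2 solves the game on general cores, and Section 3 proves the nearest neighbor inequalities. Section 4 develops fractional core detouring for CFL and SROB. Section 5 treats tours and higher connectivity, and Section 6 concludes.

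## 2 Core Connection Games

The *core* is a connected undirected graph with node set $\mathcal N$, edge weights $w\ge0$ and capacities $z\ge0$. Let $d$ be the distance with respect to $w$, and put $W=\sum_e z_ew(e)$.

There are $n\ge2$ clients. Client $j$ is attached to a node $\mu(j)$ by an edge $(j,\mu(j))$ of weight $b_j\ge0$ and an edge $(\mu(j),j)$ of weight $h_j\ge0$. A node may have any number of clients, including none. Let $w(\mathcal H)=\sum_j(b_j+h_j)$.

For $\lambda>0$, the core is *$\lambda$-connected* if $z(\delta(U))\ge\lambda$ whenever $U$ contains some but not all of the nodes $\mu(j)$. Given a nonempty set $Q$ of marked clients, the cost of the game is

$$X=\sum_{j\notin Q}\ \min_{l\in Q}\big(b_j+d(\mu(j),\mu(l))+h_l\big).$$

Consider a cycle with $n$ unit edges and one client per node, and mark $s$ clients uniformly at random. A given client is more than $k$ edges away from all marks exactly if the clients within distance $k$ of it are unmarked. Its expected distance to a mark is therefore

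$$\kappa(n,s)=\binom ns^{-1}\sum_{k\ge0}\binom{n-2k-1}{s},$$

where $\binom ms=0$ for $m<s$.

**Theorem 1.** *If the core is $\lambda$-connected and $Q$ is a uniformly random set of $s\geq 1$ clients, then*

$$\mathbf E[X]\le\Big(1-\frac sn\Big)w(\mathcal H)+\frac2\lambda\,\kappa(n,s)\,W .$$

*Equality holds for the unit cycle with one client per node, capacities $\lambda/2$, and $w(\mathcal H)=0$.*

We need two lemmas. The first says that an alternating sequence of directions is the worst one.

**Lemma 1.** *Let $\sigma_1,\sigma_2,\dots\in[-1,1]$ be a finite or infinite sequence. Let $I<J$ be random positions such that $\Pr(I=i,J=l)=\pi_l$ for all $i<l$, where $\pi_2\ge\pi_3\ge\cdots$. Then $\mathbf E|\sigma_I-\sigma_J|\le2\Pr(J-I\text{ is odd})$.*

*Proof.* For every $m$,

$$\sum_{i<l\le m}|\sigma_i-\sigma_l|\le2\lfloor m^2/4\rfloor. \tag{1}$$

Indeed, the left side is convex in $\sigma$, so its maximum is attained with all $\sigma_i=\pm1$. It then equals twice the product of the sizes of the two sign classes.

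Set $\pi_l=0$ beyond the end of a finite sequence. In the infinite case $\pi_l\to0$. In both cases,

$$\mathbf E|\sigma_I-\sigma_J|=\sum_{m\ge2}(\pi_m-\pi_{m+1})\sum_{i<l\le m}|\sigma_i-\sigma_l| .$$

The coefficients are nonnegative, and $\sigma_i=(-1)^i$ attains (1) for all $m$ simultaneously. For this sequence the expectation is $2\Pr(J-I\text{ is odd})$. ∎

For a function $g$ on the nodes and an edge $e=uv$, write $\nabla_eg=|g(u)-g(v)|$. We will use the identity

$$\sum_ez_e\nabla_eg=\int_{-\infty}^\infty z\big(\delta(\{g>\tau\})\big)\,d\tau. \tag{2}$$

Suppose that each client $l$ has a function $\psi_l$ on the nodes. For a set $P$, the *margin* of $j$ is

$$g_j(v)=\min_{l\in P\setminus\{j\}}\psi_l(v)-\psi_j(v).$$

We write $g_j^+=\max(g_j,0)$.

**Lemma 2.** *Let $e$ be an edge with $\nabla_e\psi_l\le w(e)$ for all $l$.*

*(a) If $P$ is a uniformly random set of $s+1$ clients, where $1\le s<n$, then*

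$$\mathbf E\sum_{j\in P}\nabla_eg_j^+\le2w(e)\,\kappa(n,s)\binom ns\Big/\binom n{s+1}.$$

*(b) Let $P$ contain each client independently with probability $p\in(0,1]$, and also a root $r$ whose function satisfies $\nabla_e\psi_r\le w(e)$. Then*

$$\mathbf E\sum_{j\in P\setminus\{r\}}\nabla_eg_j^+\le\frac{2w(e)}{2-p}.$$

*Proof.* Identify $e$ with $[0,1]$ and interpolate every $\psi_l$ linearly. Its slope is $w(e)\sigma_l$ with $\sigma_l\in[-1,1]$. Define the margins on $[0,1]$ from the interpolated functions. They are continuous and piecewise linear.

For $t\in(0,1)$, list the clients by increasing $\psi_l(t)$, breaking ties by a fixed order. Except at finitely many $t$, only identical functions are tied, and the list is constant near $t$. The list does not depend on $P$.

Fix such a $t$, and number the clients in the order of the list. Let $I<J$ be the first two members of $P$. Near $t$ we have $g_I^+=\psi_J-\psi_I$, and $g_j^+=0$ for every other $j\in P$. Hence

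$$\sum_{j\in P}|(g_j^+)'(t)|=w(e)\,|\sigma_I-\sigma_J|.$$

Since $\nabla_eg_j^+\le\int_0^1|(g_j^+)'(t)|\,dt$, it suffices to apply Lemma 1 at each such $t$.

In case (a), $\pi_l=\binom{n-l}{s-1}/\binom n{s+1}$ is nonincreasing. Summing over $I$ gives $\Pr(J-I=m)=\binom{n-m}s/\binom n{s+1}$. The sum over odd $m$ is $\kappa(n,s)\binom ns/\binom n{s+1}$.

In case (b), replace $r$ by an infinite sequence of dummy clients with function $\psi_r$. Each belongs to $P$ independently with probability $p$. Almost surely at least two of them do, so the margins of the real clients are unchanged. Let the dummies lose ties against real clients, and discard the clients listed after the dummies. Then $\pi_l=p^2(1-p)^{l-2}$, and

$$\Pr(J-I\text{ is odd})=\sum_{k\ge0}p(1-p)^{2k}=\frac1{2-p}.\qquad ∎$$

*Proof of Theorem 1.* The case $s=n$ is trivial, so assume $s<n$. Put $\psi_l(v)=d(v,\mu(l))+h_l$. If the marked set is $P\setminus\{j\}$, then client $j$ pays $b_j+h_j+g_j(\mu(j))$.

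A pair $(Q,j)$ with $j\notin Q$ corresponds to the pair $(P,j)$ with $P=Q\cup\{j\}$. So for a uniformly random set $P$ of $s+1$ clients,

$$\mathbf E[X]=\Big(1-\frac sn\Big)w(\mathcal H)+\frac{\binom n{s+1}}{\binom ns}\ \mathbf E\sum_{j\in P}g_j(\mu(j)). \tag{3}$$

We claim that every $P$ satisfies

$$\lambda\sum_{j\in P}g_j(\mu(j))\le\sum_{j\in P}\sum_ez_e\nabla_eg_j^+. \tag{4}$$

By (2) and $\lambda$-connectivity, for all $j,l\in P$,

$$\sum_ez_e\nabla_eg_j^+\ge\lambda\big(g_j^+(\mu(j))-g_j^+(\mu(l))\big). \tag{5}$$

If every $g_j^+$ vanishes at some node $\mu(l)$ with $l\in P$, then (4) follows by summing (5).

Otherwise, some $g_j$ is positive at all these nodes. For each $l\in P\setminus\{j\}$ we then have

$$g_l(\mu(l))\le\psi_j(\mu(l))-\psi_l(\mu(l))\le-g_j(\mu(l))<0.$$

Fix one such $l$. The sum on the left of (4) is at most $g_j(\mu(j))-g_j(\mu(l))$, so (5) again gives (4).

Combining (3), (4) and Lemma 2(a) proves the inequality. For the cycle, $W=\lambda n/2$ and $\mathbf E[X]=n\kappa(n,s)$. ∎

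We can now return to the marking process of [5].

**Corollary 1.** *Mark one client uniformly at random and every other client independently with probability $p$. If the core is $\lambda$-connected, then $\mathbf E[X]\le w(\mathcal H)+W/(\lambda p)$.*

*Proof.* Conditioned on its size, the marked set is uniform. Any $2k+1$ given clients are all unmarked with probability at most $(1-p)^{2k+1}$. Therefore

$$\mathbf E[\kappa(n,|Q|)]\le\sum_{k\ge0}(1-p)^{2k+1}=\frac{1-p}{p(2-p)}\le\frac1{2p}.\qquad ∎$$

Long cycles with small $p$ show that the constant cannot be improved. For even integers $\lambda$ this remains true with unit capacities, by taking $\lambda/2$ parallel copies of each edge.

The routing on the cycle in [5] does not depend on the weights. Such a routing exists on every core.

**Corollary 2.** *In the setting of Theorem 1, there is a randomized routing of the unmarked clients to marked clients that does not depend on the weights and has the following expected flows: at most $2\kappa(n,s)z_e/\lambda$ on each core edge $e$, and at most $1-s/n$ on each attachment edge.*

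*Proof.* A deterministic routing chooses a simple path for each marked set and each unmarked client. The expected flow vectors of randomized routings form a polytope. Suppose that none of its points obeys all the stated bounds. A separating hyperplane then gives nonnegative weights under which every routing exceeds the bound of Theorem 1. This is impossible for the shortest path routing. ∎

## 3 Nearest Neighbors and the Held–Karp Bound

The extremality of the cycle also has a deterministic form. Let $(V,\ell)$ be a metric space on $n\geq2$ points, and let

$$\mathrm{HK}=\min\Big\{\sum_ez_e\ell(e):\ z\ge0,\ z(\delta(U))\ge2\ \text{ for all }\emptyset\ne U\subsetneq V\Big\}.$$

This is the value of the subtour relaxation, since degree constraints do not change the minimum [6]. Let $\ell_k(j)$ be the distance from $j$ to its $k$-th nearest other point.

**Theorem 2.** *For $2\le a\le n$,*

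$$\sum_{j\in V}\sum_{k=1}^{a-1}\ell_k(j)\le\lfloor a^2/4\rfloor\,\mathrm{HK}.$$

*The unit cycle attains equality for every $a$.*

The cases $a=2,3$ are the familiar bounds from the degree constraints.

*Proof.* Let $z$ be optimal and put $\psi_l=\ell(\cdot,l)$. On each edge, interpolate and list the points as in Lemma 2. Let $\Lambda_j(e)$ be the integral over $t\in[0,1]$ of $\sum_l|\psi_l'-\psi_j'|$, where $l$ ranges over the points that come after $j$ among the first $a$ in the list at $t$. By (1),

$$\sum_j\Lambda_j(e)\le2\lfloor a^2/4\rfloor\,\ell(e).$$

It thus suffices to prove, for each $j$, that

$$\sum_ez_e\Lambda_j(e)\ge2\sum_{k<a}\ell_k(j). \tag{6}$$

Fix $j$ and put $m=a-1$. For $\tau>0$, let $A(v)=\{l\ne j:\psi_l(v)-\psi_j(v)\le\tau\}$. We ignore the finitely many $\tau$ that occur as a value of some $\psi_l-\psi_j$ at a vertex, or at a crossing of two nonidentical interpolated functions.

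Along an edge $uv$, the set $A$ changes from $A(u)$ to $A(v)$. We perform simultaneous changes one at a time, with insertions in the tie order and deletions in the reverse order. When $l$ enters or leaves, the larger of the two sets consists of $l$ and its predecessors other than $j$. So $l$ is among the first $a$ points exactly if that set has size at most $m$. Call such a step *charged*. By a change of variables, $\Lambda_j(uv)$ is the integral over $\tau$ of the number of charged steps.

The number of charged steps is at least $\Delta(A(u),A(v))$, where

$$\Delta(A,B)=\min\big\{|A\triangle B|,\ (m-|A|)^++(m-|B|)^+\big\}.$$

Indeed, either all steps are charged or the walk visits a set of size at least $m$. The function $\Delta$ is a pseudometric: it is the Hamming distance after identifying all sets of size at least $m$.

We have $A(j)=\{l\ne j:\ell(j,l)\le\tau\}$. The triangle inequality gives $A(j)\subseteq A(v)$ for every $v$. Also $l\in A(l)$ for $l\ne j$. Put $q=(m-|A(j)|)^+$, so that $\int_0^\infty q\,d\tau=\sum_{k<a}\ell_k(j)$. To prove (6), we show for $q>0$ that

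$$\sum_{uv}z_{uv}\,\Delta(A(u),A(v))\ge2q. \tag{7}$$

*Case 1: $|A(u)\cup A(v)|<m$ for all $u,v$.* Then $\Delta$ is the Hamming distance on these sets. Each $l\notin A(j)\cup\{j\}$ defines a nontrivial cut $\{v:l\in A(v)\}$ and contributes at least 2 to (7). There are at least $q$ such points.

*Case 2: $|A(u)\cup A(v)|\ge m$ for some $u,v$, possibly equal.* Then

$$\Delta(A(u),A(v))=(m-|A(u)|)^++(m-|A(v)|)^+ .$$

Moreover $\Delta(A(j),A(u))=\min(|A(u)|,m)-|A(j)|$, and likewise for $v$. So the triangle $j,u,v$ has perimeter $2q$.

Choose three nonnegative radii such that each side of the triangle is the sum of the radii at its ends. The radii sum to $q$. For each corner, take the function on $V$ given by its radius minus the $\Delta$-distance to that corner, truncated at zero. Each function ranges from its radius down to zero. Their supports are disjoint, and on each edge they change in total by at most its $\Delta$-length. Now (2) gives (7).

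On the unit cycle, $\ell_k(j)=\lceil k/2\rceil$ and $\mathrm{HK}=n$, which gives equality. ∎

This also bounds a fault-tolerant version of the game.

**Corollary 3.** *Mark each point independently with probability $p$. Let every point pay the sum of its distances to the $q$ closest marked points, counting itself if marked, or to all marked points if there are fewer. The expected total cost is at most $q(q+1)\,\mathrm{HK}/(4p)$.*

*Proof.* The distance $\ell_k(j)$ is paid with probability $\omega_k=p\Pr(\mathrm{Bin}(k,p)<q)$, which is nonincreasing in $k$. Summation by parts and Theorem 2 bound the cost by $\mathrm{HK}\sum_k\omega_k\lceil k/2\rceil$.

In an infinite sequence of independent trials, the $i$-th success has expected position $i/p$, and $\omega_k$ is the probability that position $k+1$ holds one of the first $q$ successes. Since $\lceil k/2\rceil\le(k+1)/2$, the sum is at most $\sum_{i\le q}i/(2p)$. ∎

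## 4 Connected Facility Location

The rooted cut relaxation of CFL is

$$\begin{aligned}\min\ &\sum_if(i)y_i+M\sum_ec(e)z_e+\sum_{i,j}\ell(i,j)x_{ij}\\ \text{s.t. }&\sum_ix_{ij}=1,\qquad0\le x_{ij}\le y_i,\qquad z\ge0,\\ &z(\delta(U))\ge\sum_{i\in U\cap\mathcal F}x_{ij}\qquad\text{for all }j\in\mathcal D,\ U\subseteq V\setminus\{r\}.\end{aligned} \tag{LP}$$

Fix an optimal solution, and let $O^*$, $S^*$ and $C^*$ be the three terms of its objective.

We write $c(z)=\sum_ec(e)z_e$. A *rent vector* for client $j$ is a vector $\xi^j\ge0$ on the edges such that

$$(z+\xi^j)(\delta(U))\ge1\qquad\text{whenever }j\in U\subseteq V\setminus\{r\}. \tag{8}$$

Sending $x_{ij}$ units along a shortest path from $j$ to each $i$ gives rent vectors with $\sum_jc(\xi^j)=C^*$. For free facilities we use only (8). Our bounds for that case therefore also hold against the weaker relaxation that minimizes $Mc(z)+\sum_jc(\xi^j)$ subject to (8).

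### 4.1 Random Facility Sampling

We use the algorithm of [5] in rooted form, with a parameter $\alpha\in(0,1]$.

1. Compute a solution of the unconnected facility location instance. Let $\sigma(j)$ be the facility serving $j$, and let $O_U$ and $C_U$ be the opening and connection costs. For free facilities take $\sigma(j)=j$.
2. Mark each client independently with probability $p=\alpha/M$. Let $Q$ be the marked set.
3. Open $r$ and the facilities $\sigma(j)$ for $j\in Q$.
4. Buy a minimum spanning tree of $Q\cup\{r\}$ in the metric $\ell$. For each $j\in Q$, also buy a shortest path from $j$ to $\sigma(j)$.
5. Assign each client to a closest open facility.

The opening cost is at most $O_U$. If a vector $z'$ has capacity at least 1 on every cut separating $Q\cup\{r\}$, then the spanning tree in Step 4 costs at most $\rho\,c(z')$ with $\rho=2$ [6]. We keep the symbol $\rho$ for use in Section 5.

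**Lemma 3.** *Given Step 1, the expected cost of Step 4 is at most $\rho(S^*+\alpha C^*)+\alpha C_U$.*

*Proof.* By (8), we may take $z'=z+\sum_{j\in Q}\xi^j$. Its expected cost is $c(z)+pC^*$. The additional paths have expected length $pC_U$. Multiply by $M$. ∎

**Core Detouring Scheme.** The support of $z$ need not connect any client to the root with full capacity, so Theorem 1 does not apply directly. Its margins still do. Each margin has to cross only the cuts around its own client, and that client's rent vector pays for the missing capacity.

**Theorem 3.** *Let $z\ge0$, let $\xi^j$ be rent vectors, and let $h_j\ge0$ for $j\in\mathcal D$ and $h_r=0$. If $Q$ contains each client independently with probability $p\in(0,1]$, then*

$$\mathbf E\sum_{j\in\mathcal D}\ \min_{l\in Q\cup\{r\}}\big(\ell(j,l)+h_l\big)\ \le\ \sum_jh_j+2(1-p)\sum_jc(\xi^j)+\frac{2(1-p)}{p(2-p)}\,c(z).$$

*In particular, the expectation is at most $\sum_jh_j+2\sum_jc(\xi^j)+c(z)/p$.*

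*Proof.* Put $\psi_l(v)=\ell(v,l)+h_l$ and $P=Q\cup\{r\}$. Define the margin $g_j$ for every client $j$, whether or not it is marked. It depends only on $Q\setminus\{j\}$, so it is independent of the event $j\in Q$.

A marked client pays at most $h_j$, and an unmarked client pays at most $h_j+g_j^+(j)$. The expected total is thus at most

$$\sum_jh_j+(1-p)\sum_j\mathbf E[g_j^+(j)].$$

We have $g_j^+(r)=0$, because $\psi_r(r)=0$. Also $\nabla_eg_j^+\le2c(e)$. For $0\le\tau<g_j^+(j)$, the set $\{g_j^+>\tau\}$ contains $j$ but not $r$. By (2) and (8),

$$g_j^+(j)\le\sum_e(z_e+\xi_e^j)\nabla_eg_j^+\le2c(\xi^j)+\sum_ez_e\nabla_eg_j^+ .$$

Finally, independence and Lemma 2(b) give, for each edge $e$,

$$\sum_{j\in\mathcal D}\mathbf E[\nabla_eg_j^+]=\frac1p\,\mathbf E\sum_{j\in Q}\nabla_eg_j^+\le\frac{2c(e)}{p(2-p)}.$$

Summing over clients and edges proves the theorem. ∎

Apply Theorem 3 with $h_j=\ell(j,\sigma(j))$. Given Step 1, the expected connection cost is at most $C_U+2C^*+S^*/\alpha$. Together with Lemma 3, the total cost $Z$ satisfies

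$$\mathbf E[Z]\le\mathbf E[O_U+(1+\alpha)C_U]+\Big(\rho+\frac1\alpha\Big)S^*+(2+\rho\alpha)C^*. \tag{9}$$

**Theorem 4.** *For SROB with $\alpha=1/\sqrt2$, the expected cost of the algorithm is at most $2+\sqrt2$ times the LP value.*

*Proof.* Here $O_U=C_U=0$, and both remaining coefficients in (9) equal $2+\sqrt2$. ∎

To handle opening costs, we use the rounding of Byrka and Aardal [2]; see also [3, 16]. Let $\gamma\ge1.68$ and $\beta=1+2e^{-\gamma}$. Suppose an optimal solution of the metric facility location LP has opening cost $O'$ and connection cost $C'$. In randomized polynomial time it can be rounded to a solution with expected opening cost at most $\gamma O'$ and expected connection cost at most $\beta C'$.

**Theorem 5.** *There is a randomized polynomial-time algorithm for CFL whose expected cost is at most 4.33 times the value of (LP).*

*Proof.* In Step 1, scale the opening costs so that the facility location LP minimizes $\gamma O'+(1+\alpha)\beta C'$, and round its optimum. Since $(x,y)$ is feasible for that LP, (9) gives

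$$\mathbf E[Z]\le\gamma O^*+\Big(\rho+\frac1\alpha\Big)S^*+\big(2+\rho\alpha+(1+\alpha)\beta\big)C^*. \tag{10}$$

For $\rho=2$, $\alpha=0.43$ and $\gamma=4.3$, all three coefficients are below 4.33. ∎

### 4.2 Tightness

The coefficients of the rent and of the core in Theorem 3 are both best possible, for every $p$. Take $h=0$ and let $n\to\infty$ in the following examples.

*The cycle.* Place one client on each node of a unit $n$-cycle, with the root at one of the nodes. Take $z=1/2$ on the cycle and no rent. Then $c(z)=n/2$, and the expected connection cost is $(1-o(1))\,n(1-p)/(p(2-p))$.

*The star.* Place the $n$ clients and the root on the leaves of a unit star. Let $z$ be the root's edge, and let each client rent its own edge. Then $c(z)=1$, the total rent is $n$, and the expected connection cost is $2(1-p)n$.

The same examples show that Theorem 4 is tight for this algorithm, if it buys the spanning tree edges directly in the metric completion.

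On the cycle, the tree has expected length $n-o(n)$, and the LP value is at most $Mn/2$. On the star, the tree has expected length $2pn$, and the LP value is at most $M+n$. Letting first $n$ and then $M$ grow gives the ratios $2+1/\alpha$ and $2+2\alpha$. By (9), the worst-case ratio against the LP is exactly the larger of these. No fixed $\alpha$ does better than $2+\sqrt2$.

### 4.3 Derandomization

For free facilities, the cost of the algorithm on a marked set $Q$ is at most

$$\Phi(Q)=\rho M\Big(c(z)+\sum_{j\in Q}c(\xi^j)\Big)+\sum_j\ell(j,Q\cup\{r\}).$$

Our proof of (9) bounds $\mathbf E[\Phi(Q)]$. After some marking decisions have been fixed, the conditional expectation of $\Phi$ can be computed by sorting the clients by distance from each $j$. The LP is solvable in polynomial time, with minimum cuts as separation oracle. As in [19], we fix the decisions one at a time without increasing the conditional expectation. Taking $\alpha=0.707$ gives the following.

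**Corollary 4.** *There is a deterministic polynomial-time algorithm for SROB whose cost is at most 3.42 times the LP value.*

## 5 Extensions

For both variants below, the relaxation is (LP) with $M$ replaced by $\lambda M$, where $\lambda=2$ for tours. An integral core, divided by $\lambda$, gives a feasible $z$.

We sample with probability $p=\alpha/(\lambda M)$. In Step 4 we buy $\lambda$ copies of each path from $j$ to $\sigma(j)$. We also replace the spanning tree by a core on $Q\cup\{r\}$ of cost at most $\rho\lambda\,c(z')$, for every $z'$ as in Section 4.1. Then (9), (10) and the derandomization hold with $\lambda M$ in place of $M$.

To construct these cores we use the parsimonious property [6]. In a metric, the cut relaxation for connecting a set of terminals has the same value if all nonterminals are deleted.

### 5.1 Tour-Connected Facility Location

Christofides' algorithm returns a tour of cost at most $3/2$ times the subtour relaxation [20], so $\rho=3/2$. Adding the doubled paths keeps the multigraph Eulerian, and shortcutting gives a tour of the open facilities.

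**Theorem 6.** *Tour-CFL has a randomized polynomial-time algorithm with expected ratio 4.04 against the LP. With free facilities, it has a deterministic one with ratio 3.*

*Proof.* Use $\alpha=0.395$ and $\gamma=4$ in (10). For free facilities, use $\alpha=2/3$ in (9). ∎

### 5.2 Facility Location with a $\lambda$-Edge-Connected Core

Kumar and Swamy [15, Theorem 1.3] compute a $\lambda$-edge-connected spanning multigraph of cost at most $1+3/\lambda$ times its cut relaxation. We apply their algorithm to the metric on $Q\cup\{r\}$ and replace its edges by shortest paths, keeping multiplicities. This gives $\rho=1+3/\lambda$.

**Theorem 7.** *For fixed $\lambda\ge2$, with multiple copies of edges allowed, $\lambda$-CFL has a randomized polynomial-time algorithm with expected ratio $3.79+3/\lambda$ against the LP. With free facilities, it has a deterministic one with ratio $2.62+3/\lambda$.*

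*Proof.* Use $\alpha=0.36$ and $\gamma=3.75$ in (10). For free facilities, use $\alpha=0.618$ in (9). ∎

## 6 Conclusions

The cycle bound for the core connection game needs only the cut constraints of a cycle. For this reason core detouring applies to fractional solutions, and the connection cost can be bounded without first rounding the core.

Two questions remain open. First, the integrality gap for SROB lies between 2, as the cycle with $M=1$ shows, and $2+\sqrt2$. By Section 4.2, a better upper bound requires a change to the algorithm. Second, suppose that capacities must be integral and $\lambda\ge3$ is odd. The best constant in Corollary 1 then lies between $1/(\lambda+1)$, from a cycle with capacities $(\lambda+1)/2$, and $1/\lambda$. We do not know its value.
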